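# An Exact Theory of Variable-Density Sampling for Sparse and Low-Rank Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sampling densities allow a structured object to be recovered, exactly and stably, from a random subset of its Fourier coefficients. The regularizer may be any translation-invariant $\ell^1$ analysis penalty, such as total variation, and the object may have spatially dependent support and signs. We introduce the *risk profile*, the power spectrum of the residual in a Gaussian approximation problem. Up to an arbitrarily small fraction of the frequencies, a density succeeds if and only if it dominates a risk profile. No constant or logarithmic factor is lost. This gives a formula for the least number of Fourier samples needed by any nonadaptive scheme. The number never exceeds the standard bound for Gaussian measurements, and can be smaller by an arbitrarily large factor. The theory also applies to low-rank matrices, where it gives the exact threshold for Pauli measurements.

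## 1 Introduction

In many learning and imaging problems the possible measurements are fixed by physics, and the user only chooses which ones to take. Adcock, Cardenas and Dexter [1] developed a general framework for such problems. They bound the number of samples by the *variation* of the model class multiplied by an entropy term, and they select the sampling distribution by minimizing the variation.

Bounds of this type are sufficient conditions with unspecified constants and logarithmic factors. They cannot rank two competing densities. They also exceed the ambient dimension when the sparsity is a fixed fraction of it. This leaves the underlying question open: *exactly which sampling densities suffice, and how few samples can the best one use?*

We answer this question for stationary sparse models with Fourier sampling and for low-rank models with Pauli sampling. In our theory:

1. the sampling density is arbitrary;
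2. the sparsifying transform may be redundant, and the signs need not be independent or symmetric;
3. recovery is exact and stable;
4. the necessary and sufficient conditions agree, including the leading constant.

### 1.1 The framework

- $\Gamma$ is a finite abelian group of order $N$ and $\mathbb X=\mathbb R^\Gamma$. A *frequency* $i$ is a character together with its conjugate. Its real and imaginary parts span a subspace $\mathbb X_i$ of dimension $d_i\in\{1,2\}$. The projection of $x$ onto $\mathbb X_i$ is $x_i$.
- $D:\mathbb X\to\mathbb H=(\mathbb R^k)^{\Gamma\times[L]}$ is linear and commutes with translations. The *regularizer* is $R(x)=\sum_t|(Dx)(t)|$, where $|\cdot|$ is the Euclidean norm. On $\mathbb X_i$, the map $D$ is an isometry multiplied by a number $D_i\ge0$.
- The target $x$ is random. Its *sign pattern* is $s(t)=(Dx)(t)/|(Dx)(t)|$, with $0/0=0$. We assume that $\mathbb P(s(t)=0)>0$ for every $t$ and that $s$ is *local*:
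$$s(\gamma,\cdot)=\mathsf S(\omega_{\gamma+\gamma_1},\dots,\omega_{\gamma+\gamma_J}).$$
Here the $\omega_\gamma$ are i.i.d. standard normal, the $\gamma_j$ are distinct, and $\mathsf S$ is measurable. The nonzero magnitudes are arbitrary.
- The set $\Omega$ contains each frequency $i$ independently with probability $p_i$, independently of $x$. We call $p$ the *density*. The expected number of real samples is $|p|=\sum_id_ip_i$. The zero frequency and those with $D_i=0$ are always sampled. The remaining frequencies form the set $\mathcal I$.

We recover $x$ by minimizing $R(u)$ subject to $u_i=x_i$ for $i\in\Omega$. The *sharpness* $\kappa$ is the supremum of the numbers $c$ such that
$$R(x+h)\ge R(x)+cR(h)\quad\text{whenever }h_i=0\text{ for all }i\in\Omega .$$
Recovery is exact when $\kappa>0$, and $1/\kappa$ controls its stability (§3.1).

Throughout, $k,L,J,\mathsf S$ are fixed and $N\to\infty$. All estimates are uniform in $\Gamma$, $D$ and $p$.

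### 1.2 Contributions

A *multiplier* $M$ acts on each $\mathbb X_i$ by a scalar $M_i\ge0$. Let $g$ be a standard Gaussian vector in $\mathbb X$, independent of $x$, and set
$$m_W=\inf_{\|DM\|\le W}\ \mathbb E\operatorname{dist}^2\big(g,\,M\,\partial R(x)\big).$$

**Theorem 1.1 (Simplified main result).** *Let $0<\epsilon<1$.*

*(a) For every $W$ there are $c>0$ and, for large $N$, a density with $|p|\le m_W+\epsilon N$ such that $\mathbb P(\kappa\ge c)=1-o(1)$.*

*(b) For every $c>0$ there is $W$ such that, for large $N$, every density with $\mathbb P(\kappa\ge c)\ge\epsilon$ has $|p|\ge m_W-\epsilon N$.*

Part (b) includes deterministic patterns, for which $p_i\in\{0,1\}$. The density in (a) is obtained by projecting $g$ onto $M\partial R(x)$ and sampling each frequency with probability slightly above the power of the residual there. The full result, Theorem 4.1, characterizes all successful densities. We give two applications.

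(a) *Structured compressed sensing (§5).* We obtain explicit densities for basis pursuit. For strongly clustered signals they use arbitrarily close to one sample per nonzero entry.

(b) *Low-rank recovery (§6).* We characterize the successful densities for Pauli measurements and compute the threshold for uniform sampling.

### 1.3 Related work

Recovery from Fourier samples goes back to [9], and variable-density sampling is standard in MRI [17]. The guarantees in [1, 2, 15, 22] lose logarithmic factors, as do bounds based on the restricted isometry property [8]. Chen et al. [10] recently proved recovery at a small linear sparsity for uniformly sampled rows and random supports. For Pauli measurements, see [14].

For Gaussian measurements, the threshold is the statistical dimension [3], which is closely tied to denoising risk [11, 20]. Its universality was observed in [12] and proved for independent entries in [6, 21]. Dudeja, Sen and Lu [13] treat strongly convex estimators with randomly signed incoherent frames, and [26] gives a criterion for basis pursuit to have the Gaussian transition. We claim no novelty for ordinary sparsity with uniform sampling and independent signs. In our setting the threshold is generally not the Gaussian one. Millard et al. [19] observed numerically that, within a message passing algorithm, variable-density sampling acts like coloured Gaussian noise.

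Several ideas in the proofs have earlier sources. The identity (8.3) is the coherent potential approximation [23], and optimizing parameters along an interpolation is in the spirit of [5]. Our use of symmetry and the logarithmic Sobolev inequality resembles influence arguments in coding theory [16]. Lemma 8.4 is a golfing scheme [14] with clipping, as in [10]. Lemma 8.5 uses Stein's exchangeable pairs.

### 1.4 Outline

We give examples in §2, the key concepts in §3 and the main result in §4. The applications follow in §§5–6 and the proofs in §§7–10.

## 2 Examples

**Example 2.1 (Sampling problems).** The group $\mathbb Z_n^2$ gives Fourier imaging, and $\mathbb Z_2^n$ gives Walsh–Hadamard sampling. The density may be uniform, a power law, half-half or multilevel.

**Example 2.2 (Model classes).** The choice $D=I$ gives basis pursuit. The discrete gradient on $\mathbb Z_n^2$ gives isotropic total variation ($k=2$, $L=1$) or anisotropic total variation ($k=1$, $L=2$). Undecimated wavelet frames with a fixed number of levels are also included.

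**Example 2.3 (Targets).** At each pixel, independently and with a fixed probability less than one, place a random shape of bounded diameter and random intensity. The shapes may add or occlude one another. The gradient of the resulting piecewise constant image has a local sign pattern.

## 3 Key concepts

### 3.1 Sharpness and stability

Suppose that $\kappa>0$ and $R(\hat x)\le R(x)$. The latter holds whenever $\hat x$ minimizes $R$ under a noise constraint satisfied by $x$. Split $\hat x-x=h'+h$ into its sampled and unsampled parts. Then $R(x)\ge R(x)+\kappa R(h)-R(h')$, so
$$R(\hat x-x)\le(1+1/\kappa)R(h').$$
Thus the error on the measured frequencies controls the whole error. Note that $\kappa$ is nondecreasing in $\Omega$.

### 3.2 Risk profiles

**Definition 3.1 (Risk profile).** Let $M$ be a multiplier with $W^{-1}\le M_iD_i\le W$ for $i\in\mathcal I$. Let $v=v(s,g)\in\partial R(x)$ be a measurable choice of subgradient. The associated *$W$-profile* is
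$$r_i=\min\big\{1,\ d_i^{-1}\mathbb E|g_i-M_iv_i|^2\big\}\quad(i\in\mathcal I),\qquad r_i=1\quad(i\notin\mathcal I).$$

The variation in [1] is a supremum over the model class. A risk profile is instead an average over Gaussian noise, and it needs no accompanying entropy term.

## 4 Main results

**Theorem 4.1 (Characterization of successful densities).** *Consider the setup of §1.1 and let $0<\epsilon<1$.*

*(a) For every $W\ge1$ there is $c>0$ such that the following holds. If $r$ is a $W$-profile and $p_i\ge\min\{1,r_i+\epsilon\}$ for all $i$, then $\mathbb P(\kappa\ge c)=1-o(1)$.*

*(b) For every $c>0$ there is $W$ such that the following holds for large $N$. If $\mathbb P(\kappa\ge c)\ge\epsilon$, then some $W$-profile satisfies $\sum_id_i(r_i-p_i)_+\le\epsilon N$.*

**Remark 4.2 (A convex criterion).** Ignoring the bounds on $M_i$, a nonzero $v_i$ achieves risk at most $p_i<1$ precisely when
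$$\mathbb E\langle g_i,v_i\rangle\ge\sqrt{d_i(1-p_i)\,\mathbb E|v_i|^2}.$$
For a given density, these are convex constraints on $v$ that do not involve $\Omega$.

**Remark 4.3 (Comparison with Gaussian measurements).** Taking $M=wI$ gives $m_W\le\mathbb E\operatorname{dist}^2(g,w\,\partial R(x))$ whenever $w\|D\|\le W$. The right-hand side is the standard measurement bound for Gaussian matrices [3]. Hence a suitable Fourier density attains that bound with leading constant one.

**Remark 4.4 (Limitations).** The results have resolution $\epsilon N$, so they concern proportional sampling. The converse excludes stable recovery by the given regularizer. Decimated wavelets and nonstationary targets are not covered. We do not claim that the minimization over $M$ is convex.

## 5 Application to (structured) compressed sensing

Let $D=I$ and $\rho=\mathbb P(s(t)\ne0)$. Let $S_i=d_i^{-1}\mathbb E|s_i|^2$ be the power spectrum of the sign pattern, and let $Z$ be standard normal.

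**Corollary 5.1 (An explicit density).** *Fix $w,\epsilon>0$. Basis pursuit is exact and stable with probability $1-o(1)$ if*
$$p_i\ge\min\big\{1,\ \rho+(1-\rho)\mathbb E(|Z|-w)_+^2+w^2S_i+\epsilon\big\}.$$

For independent symmetric signs we have $S_i=\rho$, and minimizing over $w$ gives the Donoho–Tanner curve. Dependent signs allow much more.

**Corollary 5.2 (One sample per nonzero entry).** *Let $\Gamma=\mathbb Z_N$. For every $\epsilon>0$ there is $\vartheta>0$ such that, if $\mathbb P(s(1)\ne s(0))\le\vartheta$, then basis pursuit is exact and stable with probability $1-o(1)$ for a density with $|p|\le(\rho+\epsilon)N$.*

An example is $s(t)=\mathbf 1\{\omega_{t+1}+\dots+\omega_{t+J}>u\sqrt J\}$ with $J$ large. The rate $\rho$ is optimal, since uniqueness requires injectivity on the support. By contrast, the threshold for Gaussian measurements ignores clustering, and is asymptotic to $2\rho\log(1/\rho)N$ as $\rho\to0$.

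## 6 Application to low-rank recovery from Pauli measurements

Let $n$ be a power of two and $N=n^2$. Let $\mathbb X=\mathbb H$ be the Hermitian $n\times n$ matrices with $\langle x,y\rangle=n\operatorname{tr}(xy)$. Take $D=I$ and $R(x)=n\operatorname{tr}|x|$.

The spaces $\mathbb X_i$ are now the lines spanned by the Pauli matrices $P_i$. The Pauli group modulo phases, which we denote by $\Gamma$, acts on them by conjugation with distinct characters. The identity plays the role of the zero frequency.

We assume that $s=\operatorname{sgn}(x)$ has Haar-distributed eigenvectors and $\lfloor\rho_\pm n\rfloor$ eigenvalues equal to $\pm1$, where $0<\rho=\rho_++\rho_-<1$. With $X$ following the semicircle law on $[-2,2]$, define
$$\delta^*=\inf_{w_++w_-\ge0}\Big\{1-(1-\rho)^2+\rho_+w_+^2+\rho_-w_-^2+(1-\rho)\,\mathbb E\operatorname{dist}^2\big(\sqrt{1-\rho}\,X,[-w_-,w_+]\big)\Big\}.$$

**Theorem 6.1 (Pauli measurements).** *Theorem 4.1 holds in this setting. Moreover, suppose that $p_i=\delta$ for all $i\in\mathcal I$. If $\delta>\delta^*$, then $\mathbb P(\kappa\ge c)\to1$ for some $c>0$. If $\delta<\delta^*$, then $\mathbb P(\kappa\ge c)\to0$ for every $c>0$.*

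The case $\rho_-=0$ covers quantum states of proportional rank.

## 7 Technical ingredients for the proofs

We use the following standard facts.

(A) For a standard Gaussian vector, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and $\mathbb Ef^2\log(f^2/\mathbb Ef^2)\le2\mathbb E|\nabla f|^2$. Centred $1$-Lipschitz functions are uniformly subgaussian [7].

(B) For independent variables, $\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}_jf=\sum_j\mathbb E(f^{(j)}-f)_+^2$, where $f^{(j)}$ has the $j$th variable resampled [7].

(C) If two Gaussian processes have equal means, the one whose increments have smaller variances has the smaller expected supremum [25].

(D) Equivariant maps between nonisomorphic irreducible representations vanish. Symmetric equivariant maps on an irreducible representation are scalar.

From now on we work in $\mathbb H$, with Euclidean norm $\|\cdot\|$, $\|z\|_1=\sum_t|z(t)|$ and $\|z\|_\infty=\max_t|z(t)|$. *Clipping* at level $c$ means Euclidean projection onto $\{\|z\|_\infty\le c\}$.

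The spaces $E_i=D\mathbb X_i$, $i\in\mathcal I$, are orthogonal, nontrivial, irreducible and pairwise nonisomorphic. Let $\Pi_i$ be the projection onto $E_i$, and write $z_i=\Pi_iz$. Set
$$K=K(s)=\{z:\|z\|_\infty\le1,\ z(t)=s(t)\text{ if }s(t)\ne0\},\qquad V_\Omega=\bigoplus_{i\notin\Omega}E_i .$$
Then $\partial R(x)=D^*K$, and convexity gives
$$\kappa=\min_{h\in T}\max_{z\in K}\langle z,h\rangle,\qquad T=\{h\in V_\Omega:\|h\|_1=1\},\tag{7.1}$$
with $\kappa=\infty$ if $T$ is empty. The diagonal blocks of $\Pi_i$ are constant along translation orbits and have total trace $d_i$. Hence
$$|\Pi_i(t,t')|\le2/N,\qquad\|z_i\|_\infty^2\le2\|z_i\|^2/N.\tag{7.2}$$

For random elements of $E_i$, write $\langle u,v\rangle_*=d_i^{-1}\mathbb E\langle u,v\rangle$. Identifying $\mathbb X_i$ with $E_i$, a $W$-profile takes the form
$$r_i=\min\{1,\|g_i-w_iz_i\|_*^2\},\qquad z\in K,\quad W^{-1}\le w_i\le W,\tag{7.3}$$
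where $g$ is standard Gaussian in $\mathbb H$ and independent of $s$. We record two observations.

(E) The vector $z$ may depend on extra randomness. Its conditional expectation given $s$ and $(g_i)$ lies in $K$ and has no larger risks.

(F) Replacing each $w_i\ge0$ by $\max\{w_i,1/W\}$ changes $r_i$ by at most $2\|z_i\|_*/W$. These changes, weighted by $d_i$, sum to $O(N/W)$.

## 8 Proof of Theorem 4.1

### 8.1 Random sampling is equivalent to Gaussian noise

Let $I\subseteq\mathcal I$. In §§8.1–8.2 we assume that $p_i\in[\epsilon,1-\epsilon]$ on $I$ and $p_i=1$ elsewhere. Let $\omega$ be a standard Gaussian vector, independent of $g$ and $\Omega$, on which $\Gamma$ acts orthogonally. Consider
$$F(z)=\sum_t\varphi\big(z(t)+a(t)\big)-\langle b,z+a\rangle+\|b\|^2.\tag{8.1}$$
Here $\varphi$ is a fixed smooth function with bounded third derivative, whose Hessian has eigenvalues in $[\alpha,1/\alpha]$. The vectors $a,b$ are equivariant $O(1)$-Lipschitz functions of $\omega$ with $\mathbb E(\|a\|^2+\|b\|^2)=O(N)$. Define
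$$U(\lambda,\sigma)=\mathbb E\min_z\Big\{F(z)+\sum_{i\in I}\Big(\frac{\lambda_i}2|z_i|^2-\sigma_i\langle g_i,z_i\rangle\Big)\Big\}.$$

**Theorem 8.1 (Comparison).** *Fix $B$ and let $\mathcal J=[\epsilon\alpha,1/(\epsilon\alpha)]$. Let $\sigma_i:\mathcal J\to[0,B]$ be $B$-Lipschitz functions, and put*
$$\mathcal G(\lambda)=U(\lambda,\sigma(\lambda))+\sum_ic_i(\lambda_i),\qquad c_i(l)=\frac{d_i(1-p_i)\sigma_i(l)^2}{2l}.$$
*Then $Y=\min_{z\in V_\Omega^\perp}F(z)$ satisfies $\mathbb E|Y-\mathbb EY|=o(N)$ and*
$$\min_{\mathcal J^I}\mathcal G-o(N)\le\mathbb EY\le\max_{\mathcal J^I}\mathcal G+o(N).$$

We first compute the effect of a single frequency.

**Lemma 8.2.** *Fix $\beta$ and let $(\lambda,\sigma)\in[0,\beta]^I\times[0,B]^I$. For each $i$ there are $\chi\in[\alpha,1/\alpha]$ and $q\in[0,C]$, depending only on $(\lambda_j,\sigma_j)_{j\ne i}$, such that*
$$U(\lambda,\sigma)-U|_{\lambda_i=\sigma_i=0}=\frac{\lambda_iq-d_i\sigma_i^2\chi}{2(1+\lambda_i\chi)}+o(1),\qquad|\nabla_{\lambda,\sigma}\chi|=o(1).$$
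*The errors are uniform, and $C$ does not depend on $\beta$.*

*Proof.* Let $\Lambda=\sum\lambda_j\Pi_j$ and $y=\sum\sigma_jg_j$. Let $z$ be the minimizer and $G=(\nabla^2F(z)+\Lambda)^{-1}$, so that $\|G\|\le1/\alpha$. Implicit differentiation gives
$$dz=G(dy+db-\nabla^2F\,da-d\Lambda\,z),\qquad dG=-G(d\nabla^2F+d\Lambda)G.\tag{8.2}$$
The matrix $d\nabla^2F$ is block diagonal, and its $t$th block has norm at most $C|dz(t)+da(t)|$.

*Step 1: symmetry.* The minimizer is an equivariant function of $(\omega,g)$, with Lipschitz constant bounded independently of $\beta$. Thus $\mathbb Ez_j=0$, and $\mathbb E|z_j|^4\le C$ by (A). Write $G_{ij}=\Pi_iG\Pi_j$. By (D), $\mathbb EG_{ij}=0$ for $j\ne i$, and $\mathbb EG_{ii}=\chi_i\Pi_i$ for a scalar $\chi_i$.

*Step 2: delocalization.* Let $\phi_t^2=\sum_e|(Ge)(t)|^2$, where $e$ runs through an orthonormal basis of $E_i$. We have $\sum_t\phi_t^2\le C$, and the law of $\phi_t$ is constant along translation orbits. Hence $\mathbb E\phi_t^2\le C/N$. By (8.2),
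$$\sum_t|\nabla_{\omega,g}\phi_t|^2\le C\sum_{t,t'}|G(t,t')|^2\phi_{t'}^2\le C.$$
The logarithmic Sobolev inequality now gives $\sum_t\mathbb E\phi_t^2\log_+(\phi_t^2/\mathbb E\phi_t^2)\le C$. Separating the terms with $\phi_t^2>N^{-1/2}$ yields $\mathbb E\max_t\phi_t^2\le C/\log N$.

For unit vectors $e\in E_i$ and $e'\in\mathbb H$, (8.2) gives $|\nabla_{\omega,y}\langle e',Ge\rangle|\le C\|Ge\|_\infty$. Using (A), and Hilbert–Schmidt norms for the blocks, we obtain uniformly in $i,j$ that
$$\mathbb E|\nabla_{\omega,y}G_{ij}|^2=o(1),\qquad\mathbb E|G_{ij}-\mathbb EG_{ij}|^2=o(1).$$

*Step 3: derivatives.* Let $f=d_i^{-1}\operatorname{tr}G_{ii}$. By (8.2),
$$\partial_{\sigma_j}\chi_i=\mathbb E\langle\nabla_{y_j}f,g_j\rangle,\qquad\partial_{\lambda_j}\chi_i=-d_i^{-1}\mathbb E|G_{ij}|^2-\mathbb E\langle\nabla_{y_j}f,z_j\rangle.$$
By Cauchy–Schwarz and Step 1, the squares of the terms involving $\nabla f$ sum over $j$ to at most $C\,\mathbb E|\nabla_yf|^2=o(1)$. Also
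$$\sum_{j\ne i}(\mathbb E|G_{ij}|^2)^2\le C\max_{j\ne i}\mathbb E|G_{ij}|^2=o(1).$$
Thus the gradient of $\chi_i$ in the variables with $j\ne i$ is $o(1)$. With $q_i=\mathbb E|z_i|^2$, we also obtain
$$\partial_{\sigma_i}\chi_i=o(1),\qquad\partial_{\lambda_i}\chi_i=-\chi_i^2+o(1),\qquad\partial_{\lambda_i}q_i=-2\mathbb E\langle z_i,G_{ii}z_i\rangle=-2\chi_iq_i+o(1).$$
Finally, $\partial_{\lambda_i}U=q_i/2$, and Gaussian integration by parts gives $\partial_{\sigma_i}U=-d_i\sigma_i\chi_i$.

*Step 4: integration.* Let $\chi,q$ be the values of $\chi_i,q_i$ at $\lambda_i=\sigma_i=0$. There $\langle e,Ge\rangle\ge\langle e,G^{-1}e\rangle^{-1}\ge\alpha$ for unit $e\in E_i$, so $\chi\in[\alpha,1/\alpha]$. Along $\sigma_i=0$, Gronwall's inequality gives
$$\chi_i=\frac{\chi}{1+\lambda_i\chi}+o(1),\qquad q_i=\frac q{(1+\lambda_i\chi)^2}+o(1).$$
Integrating the derivatives of $U$, first in $\lambda_i$ and then in $\sigma_i$, completes the proof. ∎

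*Proof of Theorem 8.1.* Fix $\beta>1/(\epsilon\alpha)$ and $0<\tau<1$. Extend each $\sigma_i$ to a Lipschitz map $[0,\beta]\to[0,B]$ that vanishes at both endpoints, and abbreviate $U(\ell)=U(\ell,\sigma(\ell))$. The state $0$ represents a sampled frequency and the state $\beta$ an unsampled one.

*Step 1: interpolation.* For $\nu\in[0,1]$ and $\lambda\in\mathcal J^I$, draw independent states
$$\ell_i\sim\tau\,\mathrm{Unif}[0,\beta]+(1-\tau)\big[\nu\big(p_i\delta_0+(1-p_i)\delta_\beta\big)+(1-\nu)\delta_{\lambda_i}\big].$$
Put
$$\mathcal G(\nu,\lambda)=\mathbb EU(\ell)+(1-\tau)(1-\nu)\sum_ic_i(\lambda_i).$$
Let $u_i(l)$ be the expected change in $U$ when $\ell_i$ is moved from $0$ to $l$. This function does not depend on $\lambda_i$. We have
$$\partial_\nu\mathcal G=(1-\tau)\sum_i\big[(1-p_i)u_i(\beta)-(u_i+c_i)(\lambda_i)\big].$$
Moreover, as a function of $\lambda_i$ alone, $\mathcal G$ equals $(1-\tau)(1-\nu)(u_i+c_i)(\lambda_i)$ plus a constant.

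*Step 2: matching one frequency.* The law of $\ell_j$ dominates $\tau/\beta$ times Lebesgue measure on $[0,\beta]$. Bounding the oscillation of $\chi$ in $\ell_j$ by the integral of its absolute derivative gives
$$\operatorname{Var}_j\chi\le C_{\beta,\tau}\,\mathbb E_j\big(|\partial_{\lambda_j}\chi|^2+|\partial_{\sigma_j}\chi|^2\big).$$
By (B) and Lemma 8.2, $\operatorname{Var}\chi=o(1)$. Writing $\bar\chi,\bar q$ for the means, we deduce that
$$u_i(l)=\frac{l\bar q-d_i\sigma_i(l)^2\bar\chi}{2(1+l\bar\chi)}+o(1).$$
At $l^*=(1-p_i)/(p_i\bar\chi)\in\mathcal J$, the term containing $\sigma_i$ cancels $c_i$. Therefore
$$(u_i+c_i)(l^*)=\frac{(1-p_i)\bar q}{2\bar\chi}+o(1)=(1-p_i)u_i(\beta)+O(1/\beta)+o(1).\tag{8.3}$$

*Step 3: optimization.* If $\nu<1$ and $\lambda$ maximizes $\mathcal G(\nu,\cdot)$, then each $\lambda_i$ maximizes $u_i+c_i$. By (8.3), $\partial_\nu\mathcal G\le CN/\beta+o(N)$ at such a point. The function $\max_\lambda\mathcal G(\nu,\lambda)$ is Lipschitz in $\nu$. Wherever it is differentiable, its derivative equals $\partial_\nu\mathcal G$ at any maximizer. The same argument with minimizers gives the opposite bound. Since $\mathcal G(1,\lambda)$ does not depend on $\lambda$,
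$$\min\mathcal G(0,\cdot)-CN/\beta-o(N)\le\mathcal G(1)\le\max\mathcal G(0,\cdot)+CN/\beta+o(N).$$

*Step 4: removing $\tau$ and $\beta$.* Changing one state changes $U$ by at most $C_\beta$. So setting $\tau=0$ at the two endpoints costs $C_\beta\tau N$. The endpoints then become $\mathcal G(\lambda)$ and $\mathbb EY_\beta$, where
$$Y_\beta=\min_z\big\{F(z)+\tfrac\beta2\|\Pi z\|^2\big\}$$
and $\Pi$ projects onto $V_\Omega$. The minimizer satisfies $\beta\Pi z=-\nabla F(z)$ and $\|z\|\le\|\nabla F(0)\|/\alpha$. Expanding $F(z-\Pi z)$ gives
$$0\le Y-Y_\beta\le C\|\nabla F(0)\|^2/\beta,$$
and the right-hand side has mean $O(N/\beta)$.

Finally, $\operatorname{Var}Y_\beta\le C_\beta N$. Indeed, (A) bounds the variance given $\Omega$, since $\mathbb E|\nabla_\omega Y_\beta|^2=O(N)$, and (B) bounds the variance of the conditional mean. Both claims follow by letting $N\to\infty$, then $\tau\to0$, then $\beta\to\infty$. ∎

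### 8.2 Approximate dual certificates

Call $a(\omega)\in\mathbb H$ *tame* if $\mathbb E\|a\|^2=O(N)$ and, for every $\theta>0$, there is an equivariant $O_\theta(1)$-Lipschitz map $\tilde a(\omega)$ with $\mathbb E\|a-\tilde a\|^2\le\theta N$ for large $N$. Local sign patterns are tame, since $\mathsf S$ can be approximated in $L^2$ by Lipschitz functions. For a random vector $z$, define the convex functionals
$$\Delta_i(z)=d_i\big(\sqrt{1-p_i}\,\|z_i\|_*-\langle g_i,z_i\rangle_*\big).$$

**Proposition 8.3.** *Let $s$ and $a$ be tame.*

*(i) Suppose that a random $z\in K-a$ and weights $w_i\in[1/W,W]$ satisfy $\|g_i-w_iz_i\|_*^2\le p_i$ on $I$. Then $\mathbb E\operatorname{dist}^2(K-a,V_\Omega^\perp)=o(N)$.*

*(ii) Suppose that $K-a$ meets $V_\Omega^\perp$ with probability at least $\epsilon$. Then some $z(\omega,g)\in K-a$ satisfies $\sum_{i\in I}\Delta_i(z)_+=o(N)$.*

*Proof.* Let $F_0$ be given by (8.1) with $b=s$ and with $\varphi_0(v)=\frac12(|v|^2-1)_+$ in place of $\varphi$. Checking the cases $s(t)=0$ and $|s(t)|=1$ shows that
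$$F_0=0\text{ on }K-a,\qquad F_0\ge\tfrac18\operatorname{dist}^2(\cdot,K-a).\tag{8.4}$$

Fix a small $\theta>0$. Let $\varphi$ be a mollification of $\varphi_0$ plus $\theta|v|^2/2$, chosen so that $|\varphi-\varphi_0|\le\theta(1+|v|^2)$. Choose Lipschitz approximations $\tilde a,b$ of $a,s$ with mean squared error at most $\theta^2N$. The resulting $F$ satisfies the assumptions of §8.1, and
$$|F(z)-F_0(z)|\le C\theta(N+\|z+a\|^2)+C\theta^{-1}\big(\|a-\tilde a\|^2+\|s-b\|^2\big),$$
with $C$ independent of $\theta$. Since $K$ has radius $O(\sqrt N)$, there is a random variable $\mathsf e\ge0$ with $\mathbb E\mathsf e\le C\theta N$ such that
$$F\le\mathsf e\text{ on }K-a,\qquad F\ge\tfrac1{16}\operatorname{dist}^2(\cdot,K-a)-\mathsf e.\tag{8.5}$$

(i) Take $\sigma_i(l)=l/w_i$. Using $z$ as a trial point, we obtain for every $\lambda$ that
$$\mathcal G(\lambda)\le\mathbb EF(z)+\sum_i\frac{d_i\lambda_i}{2w_i^2}\big(\|g_i-w_iz_i\|_*^2-p_i\big)\le C\theta N.$$
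Now apply the upper bound in Theorem 8.1 and (8.5), and let $\theta\to0$.

(ii) We have $Y\le\mathsf e$ with probability at least $\epsilon$. Markov's inequality and the concentration of $Y$ give $\mathbb EY\le C\theta N/\epsilon$ for large $N$. Apply the lower bound in Theorem 8.1 with constant functions $\sigma_i\in[0,1]$. The arithmetic–geometric mean inequality eliminates $\lambda$ and gives
$$\max_{\sigma\in[0,1]^I}\ \inf_{z\in L^2}\Big\{\mathbb EF(z)+\sum_i\sigma_i\Delta_i(z)\Big\}\le C\theta N/\epsilon.$$
By Sion's minimax theorem, a single $z$ satisfies $\mathbb EF(z)+\sum_i\Delta_i(z)_+\le C\theta N/\epsilon$.

Let $z'$ be its projection onto $K-a$. By (8.5), both $\mathbb E\|z-z'\|^2$ and $\sum_i\Delta_i(z)_+$ are $O(\theta N/\epsilon)$. Moreover,
$$\sum_i|\Delta_i(z)-\Delta_i(z')|\le2\big(N\,\mathbb E\|z-z'\|^2\big)^{1/2}.$$
Letting $\theta\to0$ proves the claim. ∎

### 8.3 From approximate certificates to exact recovery

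**Lemma 8.4.** *Suppose that a random compact set $A$ and a random set of frequencies $\Omega_0$ satisfy $\mathbb E\operatorname{dist}^2(A,V_{\Omega_0}^\perp)=o(N)$. Form $\Omega$ by adding each frequency independently with probability $\epsilon/2$. Then, with probability $1-o(1)$,*
$$\min_{h\in T}\max_{z\in A}\langle z,h\rangle\ge-o(1),\qquad\max_{h\in T}\|h\|=o(1).$$

*Proof.* We may assume that the added frequencies include independent batches of rates $\epsilon_l=\epsilon2^{-l-1}$, $l\ge1$, with indicators $\xi_i^l$. The symmetric operator
$$Z_l=\sum_{i\in\mathcal I}(1-\xi_i^l/\epsilon_l)\Pi_i$$
fixes $V_\Omega$. By (7.2) and Hoeffding's inequality, all entries of $Z_1$ are $o(1)$ with probability $1-o(1)$. Since $\|h\|^2=\langle h,Z_1h\rangle$ on $T$, the second claim follows.

Choose $z\in A$ nearest to $V_{\Omega_0}^\perp$, and let $e^0$ be its component in $V_{\Omega_0}$. Fix $\tau>0$. Let $e^l$ be the remainder after clipping $Z_le^{l-1}$ at level $\tau2^{-l}$. For $h\in T$,
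$$|\langle z,h\rangle|=|\langle e^0,h\rangle|\le\tau+|\langle e^l,h\rangle|.$$
Set $A_l=\|e^l\|^2/N$. Expanding fourth moments and using (7.2), we have, conditionally on the past,
$$\mathbb E|(Z_le^{l-1})(t)|^4\le C\epsilon_l^{-4}A_{l-1}^2.$$
Also $|e^l(t)|^2\le4^l\tau^{-2}|(Z_le^{l-1})(t)|^4$. By Markov's inequality, with probability at least $1-\tau$,
$$A_l\le C'128^lA_{l-1}^2\quad\text{for all }l,$$
where $C'$ depends on $\epsilon$ and $\tau$. Each term of the sequence $C'128^{l+2}A_l$ is then at most the square of the previous one. Since $A_0\to0$ in probability, $e^l\to0$ with probability at least $1-\tau-o(1)$. As $\tau$ is arbitrary, the first claim follows. ∎

The next lemma converts tolerance to a Gaussian perturbation into sharpness. Let $g'$ be a further independent standard Gaussian vector in $\mathbb H$. Define $\kappa_\eta$ by (7.1), with $K-\eta g'$ in place of $K$.

**Lemma 8.5.** *For every $\eta>0$ there is $\theta\in(0,1)$ such that, for every fixed $\Omega$ with $T\ne\emptyset$,*
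$$(1+\theta)\mathbb E\kappa\ge\theta\pi_0+\mathbb E\kappa_\eta,\qquad\text{where }\pi_0=\min_t\mathbb P(s(t)=0).$$
*Moreover, $\kappa$ and $\kappa_\eta$ have variance at most $C\max_{h\in T}\|h\|^2$.*

*Proof.* Resampling one variable $\omega_\gamma$ increases either minimum by at most $2\sum|h(t)|$. Here $h$ is the old minimizer, and the sum runs over the at most $LJ$ affected sites. The variance bound follows from (B) and (A).

Put $y(t)=(s(t),1-|s(t)|)$ and $\iota(h)(t)=(h(t),|h(t)|)$. The function
$$\Phi(y)=\min_{h\in T}\langle y,\iota(h)\rangle$$
is concave and positively homogeneous, and $\kappa=\Phi(y)$. Since $\mathbb Es$ is translation invariant, it is orthogonal to $V_\Omega$. Thus $\Phi(\mathbb Ey)\ge\pi_0$. Superadditivity gives
$$(1+\theta)\kappa\ge\theta\pi_0+\Phi(y^+),\qquad y^+=y+\theta(y-\mathbb Ey).$$
It remains to prove that $\mathbb E\Phi(y^+)\ge\mathbb E\kappa_\eta$.

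Obtain $\omega'$ by resampling each coordinate of $\omega$ with probability $\theta$. Let $\mathsf Pf(\omega)=\mathbb E[f(\omega')\mid\omega]$. In the Hoeffding decomposition $y(t)=\sum_Sy^S(t)$, the operator $\mathsf P$ multiplies $y^S$ by $(1-\theta)^{|S|}$. Define
$$u=\sum_{S\ne\emptyset}\frac{1+\theta-(1-\theta)^{|S|}}{1-(1-\theta)^{2|S|}}\,y^S,\qquad\zeta=u(\omega)-\mathsf Pu(\omega').$$
Then $\mathbb E[y(\omega')+\zeta\mid\omega]=\mathsf Py+u-\mathsf P^2u=y^+$. By Jensen's inequality,
$$\mathbb E\Phi(y^+)\ge\mathbb E\Phi(y(\omega')+\zeta).$$

The coefficients defining $u$ lie in $[0,2]$. Hence $u(t)$ is bounded independently of $\theta$, and it depends on the same $J$ variables as $y(t)$. Conditionally on $\omega'$, each $\zeta(t)$ is therefore centred, with $|\zeta(t)|\le C$ and $\mathbb E|\zeta(t)|\le C\theta$. The sites can be split into $m\le LJ^2+1$ classes, within each of which the $\zeta(t)$ are conditionally independent.

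Let $\tilde g(t)$ be independent standard Gaussian vectors in $\mathbb R^{k+1}$. We claim that, for small $\theta$ and every convex $f$,
$$\mathbb E[f(m\zeta(t))\mid\omega']\le\mathbb Ef(\eta\tilde g(t)/\sqrt2).$$
Subtracting an affine function, assume that $f\ge0=f(0)$. The left-hand side is then at most $C\theta$ times the maximum of $f$ on a fixed ball. A convex function is bounded at each point by its mean over the surrounding unit ball. So this maximum is at most $C_\eta$ times the right-hand side, which proves the claim.

Write $\zeta$ as the average of the $m$ restrictions of $m\zeta$ to the classes. Concavity, followed by the claim at one site at a time (with Jensen's inequality outside the class), gives
$$\mathbb E\Phi(y(\omega')+\zeta)\ge\mathbb E\Phi(y+\eta\tilde g/\sqrt2).$$
Since $\iota$ is $\sqrt2$-Lipschitz, (C) shows that the right-hand side is at least $\mathbb E\kappa_\eta$. ∎

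### 8.4 Proof of part (a)

Let $z,w$ realize the profile as in (7.3), and let $I=\{i:r_i+\epsilon<1\}$. Draw $\Omega_0$ with density $r_i+\epsilon/2$ on $I$ and $1$ elsewhere. By monotonicity, it suffices to treat the enlargement $\Omega$ from Lemma 8.4.

Choose $\eta^2=\epsilon/(4W^2)$. For $i\in I$,
$$\|g_i-w_i(z_i-\eta g_i')\|_*^2\le r_i+\epsilon/4.$$
We apply Proposition 8.3(i) with $a=\eta g'$, appending $g'$ to $\omega$, and then Lemma 8.4. This shows that $\kappa_\eta\ge-o(1)$ and $\max_T\|h\|=o(1)$ with probability $1-o(1)$.

Hence, for a set of $\Omega$ of probability $1-o(1)$, the conditional median of $\kappa_\eta$ is at least $-o(1)$, and the variances in Lemma 8.5 are $o(1)$. For such $\Omega$ we get $\mathbb E\kappa_\eta\ge-o(1)$, and so $\mathbb E\kappa\ge\theta\pi_0/2-o(1)$. Chebyshev's inequality gives the result with $c=\theta\pi_0/3$. ∎

### 8.5 Proof of part (b)

It suffices to prove the bound $C\epsilon N$ for small $\epsilon$. Raising each $p_i$ by at most $\epsilon$, we may assume the setting of §8.1.

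Let $a$ be $\eta g'$ clipped at level $c$. The covariance of $a-\eta g'$ is scalar, and is $o(\eta^2)$ as $\eta\to0$. Fix $\eta\le1$ such that $\|a_i-\eta g_i'\|_*\le\epsilon^2\eta/2$ for all $i$.

If $\kappa\ge c$, then $K-a$ meets $V_\Omega^\perp$, since a separating vector would contradict (7.1). Proposition 8.3(ii) therefore gives $z\in K$ with $\sum_i\Delta_i(z-a)_+=o(N)$. Call $i\in I$ *good* if $\Delta_i(z-a)\le\epsilon^3\eta/4$. All but $o(N)$ frequencies in $I$ are good.

For good $i$, put $v=z_i-a_i+\frac12\epsilon^2\eta g_i$. Since $1-\sqrt{1-p_i}\ge\epsilon/2$,
$$\langle v,g_i\rangle_*\ge\sqrt{1-p_i}\,\|v\|_*.$$
Let $v'=v+\eta g_i'$, and consider the plane in $L^2$ spanned by $g_i$ and $g_i'$. The projection of $v'$ onto this plane has norm at least $\sqrt{1-p_i}\|v\|_*$. The remainder has norm at most $\sqrt{p_i}\|v\|_*$. So the angle between $v'$ and the plane has squared sine at most $p_i$. Moreover,
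$$\|v'\|_*\ge\max\{\sqrt\epsilon\|v\|_*,\ \eta-\|v\|_*\}\ge\sqrt\epsilon\,\eta/2,\qquad\|z_i-v'\|_*\le\epsilon^2\eta.$$
It follows that there are a unit vector $\hat g_i$ in the plane and a weight $0\le w_i\le1/\|z_i\|_*\le4/(\sqrt\epsilon\,\eta)$ with
$$\|\hat g_i-w_iz_i\|_*^2\le p_i+C\epsilon.$$

Let $\hat g$ agree with $g$ on all other components, and set the other weights to zero. Then $\hat g$ is standard Gaussian and independent of $s$. By (E) and (F) with $W=4/(\epsilon\eta)$, we obtain a $W$-profile with $\sum_id_i(r_i-p_i)_+\le C\epsilon N$. ∎

## 9 Proof of Theorem 1.1 and Corollaries 5.1 and 5.2

*Proof of Theorem 1.1.* For (a), choose a nearly optimal $M$, and let $Mv$ be the point of $M\partial R(x)$ nearest to $g$. By (F), for large $W'$ there is a $W'$-profile with $|r|\le m_W+\epsilon N/2$. Apply Theorem 4.1(a) with $\epsilon/2$.

For (b), Theorem 4.1(b) gives a $W$-profile with $|r|\le|p|+\epsilon N$. Setting $M_i=0$ wherever $r_i=1$ shows that $m_W\le|r|$. ∎

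*Proof of Corollary 5.1.* Take $M=wI$. Let $v=s$ on the support, and elsewhere let $v$ be $g/w$ clipped at level one. Then $g-wv=e-ws$, where the entries of $e$ are independent and centred given $s$, and
$$\mathbb Ee(t)^2=\rho+(1-\rho)\mathbb E(|Z|-w)_+^2.$$
So the risk at frequency $i$ is $\mathbb Ee(t)^2+w^2S_i$. Apply Theorem 4.1(a). ∎

*Proof of Corollary 5.2.* Fix $w$ with $\mathbb E(|Z|-w)_+^2\le\epsilon/4$. Let $\xi_i\in[0,\pi]$ be the angle of frequency $i$. Parseval's identity for $s(\cdot+1)-s$ gives $\sum_id_iS_i\xi_i^2\le C\vartheta N$. Splitting at $\xi_i=\vartheta^{1/3}$ gives
$$\sum_id_i\min\{1,w^2S_i\}\le C(1+w^2)\vartheta^{1/3}N+C.$$
For small $\vartheta$, Corollary 5.1 with $\epsilon/4$ gives the result. ∎

## 10 Proof of Theorem 6.1

Now $\|z\|_1=n\operatorname{tr}|z|$, the norm $\|\cdot\|_\infty$ is the operator norm, and clipping acts on eigenvalues. With $Q=I-s^2$,
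$$K(s)=s+\{u:u=QuQ,\ \|u\|_\infty\le1\}.$$
We need three further facts.

(G) Haar measure on $U(n)$ satisfies a Poincaré inequality with constant $C/n$ in the Hilbert–Schmidt metric. Centred $1$-Lipschitz functions are subgaussian with parameter $C/\sqrt n$ [18].

(H) Suppose that a centred process on $A\cup\{0\}$ vanishes at $0$ and has subgaussian increments for the Euclidean metric. With probability at least $1-2e^{-u^2}$, its supremum is at most $C(\mathbb E\sup_A|\langle g,h\rangle|+u\sup_A\|h\|)$. This is Talagrand's comparison inequality [24, §8.6].

(I) The map $A\mapsto|A|=(A^*A)^{1/2}$ is $\sqrt2$-Lipschitz in Hilbert–Schmidt norm [4].

### 10.1 The results of §8 for matrices

We check each place where the commutative structure was used.

*Theorem 8.1.* Replace the sum in (8.1) by $n\operatorname{tr}\varphi(z+a)$. The eigenvalues of its Hessian are divided differences of $\varphi'$, so they lie in $[\alpha,1/\alpha]$. The function $\varphi$ used in §8.2 is a quadratic plus a smooth, compactly supported function. Fourier inversion and Duhamel's formula therefore bound the third derivative in directions $u,u',u''$ by $C\|u\|_\infty\|u'\|\|u''\|$. Since $\|u\|_\infty\le\|u\|/\sqrt n$, the conclusion of Step 2 in Lemma 8.2 is immediate. The other steps are unchanged.

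*Proposition 8.3.* A standard Gaussian vector $\omega\in\mathbb H$ is a GUE matrix. Realize $s$ using its spectral projections onto fixed ranges of eigenvalue indices. By the semicircle law, such projections are approximated by Lipschitz functions of $\omega$, so they are tame.

To prove (8.4), take $a=0$ and split $z=z'+z''$, where $z'$ is $z$ clipped at level one. Then
$$F_0(z)\ge\tfrac12\|z''\|^2+\|s\|^2-\langle s,z'\rangle,$$
$$\|z'-s-Qz'Q\|^2\le2\|(z'-s)s^2\|^2\le4\big(\|s\|^2-\langle s,z'\rangle\big).$$
These imply (8.4), and the rest of the proof is unchanged.

*Lemma 8.4.* We have $\|z_i\|_\infty^2=\|z_i\|^2/N$. Expanding $\frac1n\mathbb E\operatorname{tr}(Z_le^{l-1})^4$ therefore gives the same fourth moment bound. Also $\|h\|\le n^{-1/2}$ on $T$.

*Part (b).* By unitary invariance, $\|a_i-\eta g_i'\|_*$ is the same for all $i\in\mathcal I$, and is again $o(\eta)$. Hence §8.5 applies.

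### 10.2 Sharpness

It remains to replace Lemma 8.5. Use $z,w,I,\eta,\Omega$ as in §8.4. Fix a small $\theta>0$. Let $Q'$ be a uniformly random subprojection of $Q$ whose rank is smaller by $2\lfloor\theta n\rfloor$. It too can be realized as a spectral projection of $\omega$.

Put $u=z-s$ and $\tilde z=s+(1-\theta)Q'uQ'$. Conditionally on $(s,g)$, Schur's lemma and a trace computation give
$$\mathbb E\,Q'uQ'=(1+O(\theta))u+O(\theta)Q.$$
The coordinate $\operatorname{tr}(P_iQ'uQ')$ is $C\sqrt{\theta n}$-Lipschitz under rotations of $Q'$, because $Q-Q'$ has rank at most $2\theta n$. By (G), its conditional variance is $O(\theta)$. For $i\in I$ we have $\|z_i\|_*\le2W$, while $\|s_i\|_*$ and $\|Q_i\|_*$ are bounded by unitary invariance. Consequently $\|\tilde z_i-z_i\|_*\le C_W\sqrt\theta$.

Both vectors $(\tilde z\pm\eta g')/(1-\theta)$ lie in tame translates of $K(I-Q')$. For small $\theta$, Proposition 8.3(i) and Lemma 8.4 apply to each of them. With probability $1-o(1)$, we obtain
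$$\eta|\langle g',h\rangle|\le\langle s,h\rangle+(1-\theta)\|Q'hQ'\|_1+o(1)\qquad\text{for all }h\in T.\tag{10.1}$$
In particular,
$$\kappa\ge\theta\min_{h\in T}\|QhQ\|_1-o(1).$$

Let $T_c=\{h\in T:\|Q'hQ'\|_1\le c\}$. Outside $T_c$ we already have $\|QhQ\|_1\ge c$. Add (10.1) for $h$ and $-h$, and use Gaussian concentration. For a set of $(\Omega,Q')$ of probability $1-o(1)$, this gives
$$\mathbb E_{g'}\sup_{T_c}|\langle g',h\rangle|\le c/\eta+o(1).$$

Given $Q'$, the range of $Q$ has the law of the span of the ranges of $Q',Q_1,Q_2$, where $Q_1,Q_2$ are independent Haar projections of rank $\lfloor\theta n\rfloor$. Then
$$\|QhQ\|_1\ge\|Q_2hQ_1\|_1\ge\langle Q_1,|Q_2h|\rangle,\qquad\|Q_2h\|_1\ge\langle Q_2,|h|\rangle.$$
By (G) and (I), the two inner products, centred in $Q_1$ and $Q_2$ respectively, have subgaussian increments in $h$. Their means are $(\theta+o(1))\|Q_2h\|_1$ and $\theta+o(1)$. Applying (H) twice gives, with probability $1-o(1)$,
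$$\min_{h\in T_c}\|QhQ\|_1\ge\theta^2-Cc/\eta-o(1).$$
This exceeds $c$ when $c$ is small. Thus $\kappa\ge\theta c/2$ with probability $1-o(1)$, which proves part (a).

### 10.3 Uniform sampling

Decompose $g$ into blocks along the eigenspaces of $s$. For fixed $w\ge0$ and $b\in\mathbb R$, the semicircle law shows that $N^{-1}\operatorname{dist}^2(g,wK+bI)$ converges in $L^1$ to the expression defining $\delta^*$, with $w_\pm=w\pm b$. The convergence is locally uniform in $(w,b)$. Hence
$$\delta^*=\inf_{w>0}\lim_{n\to\infty}N^{-1}\mathbb E\operatorname{dist}^2(g,wK+\mathbb RI).$$
The nearest-point residual is unitarily equivariant, so its profile is constant on $\mathcal I$. Part (a) gives success for $\delta>\delta^*$.

Conversely, suppose that $\mathbb P(\kappa\ge c)\ge\epsilon$ along a subsequence. The Clifford group permutes the nonidentity Pauli matrices transitively, up to sign. The convex functional $\mathbb EF(z)+\sum_i\Delta_i(z)_+$ in Proposition 8.3(ii) is invariant under this group. By averaging, we may take $z$ to be equivariant.

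In §8.5 all frequencies are then good and receive the same bounded weight $w$. Thus $N^{-1}\mathbb E\operatorname{dist}^2(g,wK+\mathbb RI)\le\delta+C\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\delta^*\le\delta$. ∎
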